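# A CLASSIFICATION OF INTERACTION NETWORKS FOR INDIVIDUAL Q-LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network records how many actions each player has and whose actions can affect whose rewards. We determine the networks on which individual Q-learning converges for all rewards, assuming Boltzmann action selection at a fixed temperature, power-law learning rates, and steps capped at one. Suitable player-dependent rates exist if and only if each strongly connected component with a cycle has a two-action player who lies on all of its cycles. In that case two rates, chosen from the network alone, give almost sure convergence to a Nash distribution. Every other network carries an open set of games in which, with noisy rewards, play almost surely fails to converge, whatever the exponents of the rates and for equal or almost all multiplicative constants. Equal rates suffice exactly when these components are stars with two-action centers. For two-action games with bounded rewards, the first condition also decides whether any smooth uncoupled dynamic can make every unique nondegenerate Nash distribution linearly stable.

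**Key words.** reinforcement learning, graphical games, stochastic approximation, player-dependent learning rates, uncoupled dynamics

**AMS subject classifications.** 91A26, 93E35, 62L20, 05C20

## 1. Introduction.

We ask when the pattern of interaction between value-based learners is enough to guarantee that they reach equilibrium. Such learners are of interest precisely when the rewards are unknown, so conditions on the rewards are hard to check. The available actions, and who can affect whom, are often known in advance.

Leslie and Collins (2005) analyzed individual Q-learning and showed that player-dependent learning rates (PDLR) can remove cycles in play. Their Propositions 5.5 and 6.1 give convergence, under boundedness and countability assumptions, when the most cautious player has two actions and her removal leaves an acyclic graph. This looks like a first special case, and one might expect further timescales to handle more complicated graphs. We show that they do not. For Boltzmann learners with power-law rates, this condition, applied to each strongly connected component, is necessary as well as sufficient (Theorem 6.3). When it fails, there is an open set of games in which noisy rewards make convergence a null event, even if the exponents of the rates are chosen with full knowledge of the game. We also identify the networks on which equal rates suffice, and hence exactly what is gained by PDLR.

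Most convergence results for Q-learning dynamics restrict the rewards. They cover potential games (Coucheney, Gaujal, and Mertikopoulos (2015)), weighted zero-sum polymatrix games (Leonardos, Piliouras, and Spendlove (2021)), and temperatures that are high relative to the strength of interaction (Hussain, Belardinelli, and Piliouras (2023)). Czechowski and Piliouras (2022) restrict the graph instead, and obtain Poincaré–Bendixson limit sets when two-action players each have one predecessor. We know of no earlier necessary and sufficient condition on the network.

The use of separated speeds to stabilize a linear system goes back to Fisher and Fuller (1958), and was brought to learning in games by Leslie and Collins (2003). Our converse requires games, on a prescribed graph, whose *only* equilibrium resists every choice of speeds. It also requires a proof that the stochastic algorithm avoids such a point. The theorems of Pemantle (1990) and Brandière and Duflo (1996) concern a single timescale (see Barakat et al. (2021) for a nonautonomous extension). We give a coupling argument that handles any number of timescales and uses no invariant manifolds (Proposition 4.1).

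Hart and Mas-Colell (2003) showed that no smooth uncoupled dynamic makes the Nash equilibrium linearly stable in all games near that of Jordan (1993), which is played on a directed 3-cycle. Leslie and Collins (2005) suggested that Nash distributions might be easier to attain. For two-action games with bounded rewards we show that they can be stabilized on exactly the networks described above (Proposition 7.1). Rules using random search (Germano and Lugosi (2007)), auxiliary states (Shamma and Arslan (2005), Abdelraouf, Gupta, and Shamma (2026)), or steps of alternating sign (Shugart and Altschuler (2025)) lie outside these results.

Section 2 gives the model and section 3 the convergence results. Section 4 treats unstable points on several timescales. Section 5 finds one of three configurations in every network that fails our condition, and section 6 builds a game on each of them and completes the classification. Section 7 considers general uncoupled dynamics.

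## 2. Networks of value-based players.

A *network* $G$ is a directed graph without loops on players $1,\dots,N$, together with finite action sets $A^i$, $|A^i|\ge2$. In a *game on $G$*, the expected reward $r^i(a)$ depends only on $a^i$ and on those $a^j$ for which $j\to i$ is an arc. These games form a finite-dimensional vector space.

Paths and cycles are directed, and disjoint means having no common node. A *component* is a strongly connected component, and it is *cyclic* if it contains a cycle. A *hub* of a cyclic component is a player who has exactly two actions and lies on every cycle of that component. A cyclic component is a *star* if all of its arcs are incident with one player, its center.

Fix a temperature $\tau>0$. A player with values $Q^i\in\mathbb R^{A^i}$ uses the strategy $\beta^i(Q^i)(a)\propto e^{Q^i(a)/\tau}$. Put
$$f^i(q)=r^i(\cdot,\beta^{-i}(q))-q^i .$$
A *Nash distribution* is a strategy profile with $\pi^i=\beta^i(r^i(\cdot,\pi^{-i}))$ for all $i$. Nash distributions exist by Brouwer's theorem, and correspond one to one with the zeros of $f$.

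At time $n$, player $i$ receives $R^i_n=r^i(a_n)+\nu^i_n$. The $\nu_n^i$ are bounded, have mean zero, have laws not depending on $n$, and are independent of each other, of the past, and of $a_n$. We call the rewards *noisy* if every $\nu^i_n$ has positive variance. The algorithm is given in Table 1.

**TABLE 1.** *Individual Q-learning with power-law rates.*

> Starting from arbitrary fixed values, each player $i$ independently draws $a_n^i$ from $\beta^i(Q^i_n)$ and sets
> $$Q^i_{n+1}(a)=Q^i_n(a)+\mathbb I_{\{a^i_n=a\}}\min\Big\{1,\frac{\lambda^i_n}{\beta^i(Q^i_n)(a)}\Big\}\big(R^i_n-Q^i_n(a)\big),$$
> where
> $$\lambda^i_n=c^i(n+n_0)^{-\rho^i},\qquad c^i>0,\quad \rho^i\in(1/2,1],\quad n_0\ge1. \tag{2.1}$$

The cap on the step, as in Sayin et al. (2021), keeps the values in a fixed compact set. It is therefore inactive after a deterministic time. From then on the algorithm is that of Leslie and Collins (2005), and
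$$Q^i_{n+1}=Q^i_n+\lambda^i_n\{f^i(Q_n)+\xi^i_n\}, \tag{2.2}$$
where the $\xi_n$ are bounded martingale differences.

**LEMMA 2.1.** *Almost surely there is a sequence $q_n$ with $q_n-Q_n\to0$ and*
$$q^i_{n+1}=q^i_n+\lambda^i_n\{f^i(q_n)+o(1)\}. \tag{2.3}$$
*If $r^i(\cdot,\beta^{-i}(q_n))=v_n+o(1)$ with $v_{n+1}-v_n=o(\lambda^i_n)$, then $q^i_n-v_n\to0$. In particular, if all strategies converge, then the values converge to a zero of $f$.*

*Proof.* The martingale $\sum_n\lambda^i_n\xi^i_n$ is bounded in $L^2$, so we may take $q^i_n=Q^i_n+\sum_{p\ge n}\lambda^i_p\xi^i_p$. The difference $u_n=q^i_n-v_n$ satisfies $u_{n+1}=(1-\lambda^i_n)u_n+o(\lambda^i_n)$, and tends to zero because $\sum_n\lambda_n^i=\infty$. For the last assertion take $v_n$ constant. □

## 3. Networks with hubs.

The first result is essentially the combination of Propositions 5.5 and 6.1 of Leslie and Collins (2005), applied to one component at a time. We include a short direct proof.

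**PROPOSITION 3.1.** *Suppose each cyclic component has a hub whose exponent $\rho^h$ exceeds those of the other players in that component. Then, in every game on $G$, the strategies converge almost surely to a Nash distribution.*

*Proof.* Order the components so that arcs between them point forward, and suppose the values in all earlier components converge. If the next component is a single player, her values converge by Lemma 2.1.

Otherwise let $h$ be its hub, and put $y_n=q^h_n(1)-q^h_n(2)$. Then $y_{n+1}-y_n=O(\lambda^h_n)=o(\lambda^i_n)$ for every other player $i$ in the component. These players span an acyclic graph. Applying Lemma 2.1 to them in topological order gives $q^i_n=v^i(y_n)+o(1)$, with each $v^i$ real analytic. Hence
$$y_{n+1}=y_n+\lambda^h_n\{g(y_n)-y_n+o(1)\},$$
where $g$ is bounded and analytic on $\mathbb R$. In particular $g(y)-y$ vanishes on no interval.

If $\liminf y_n<\limsup y_n$, choose $y$ strictly between them with $g(y)\ne y$. The steps tend to zero, and eventually all steps taken near $y$ have the same sign. So $y$ cannot be crossed infinitely often in both directions, a contradiction. Thus $y_n$ converges, and by Lemma 2.1 so do all values in the component. This completes the induction, and the limit is a zero of $f$. □

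For stars no separation of rates is needed. The reduction to the plane is in the spirit of Benaïm and Hirsch (1999) and Berger (2005).

**PROPOSITION 3.2.** *Suppose each cyclic component is a star with a two-action center, and all players use the same rates. Then, in every game on $G$, the strategies converge almost surely to a Nash distribution.*

*Proof.* Use the same induction, with $y_n$ the difference of the center's values. She plays her first action with probability $p(y_n)+o(1)$, where $p(y)=(1+e^{-y/\tau})^{-1}$. The vector of expected rewards of a leaf $i$ is $b^i+p(y_n)d^i+o(1)$ for fixed vectors $b^i,d^i$.

From a time after which $\lambda_n\le1$, define $z_{n+1}=z_n+\lambda_n\{p(y_n)-z_n\}$, starting at $1/2$. The vector $u_n=q^i_n-b^i-z_nd^i$ satisfies $u_{n+1}=(1-\lambda_n)u_n+o(\lambda_n)$, and so tends to zero. Therefore $(y_n,z_n)$ is an Euler scheme, with vanishing errors, for
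$$\dot y=g(z)-y,\qquad \dot z=p(y)-z,$$
where $g$ is bounded and analytic. It stays in a compact, forward invariant rectangle in $\mathbb R\times(0,1)$. The rest points solve $y=g(p(y))$, so there are finitely many. The function
$$V(y,z)=\int_0^yp(u)\,du-yz+\int_{1/2}^z\{2p^{-1}(u)-g(u)\}\,du$$
satisfies $\dot V=-2\{p(y)-z\}\{y-p^{-1}(z)\}\le0$. If $\dot V=0$ on a time interval, then $z$ and $y=p^{-1}(z)$ are constant there. So $V$ is a strict Lyapunov function.

A bounded scheme of this kind converges when the flow has a strict Lyapunov function and countably many rest points (Benaïm (1999, Proposition 4.1 and Corollary 6.6)). Lemma 2.1 completes the induction. □

## 4. Unstable points on several timescales.

Let $J$ be a matrix with one block row and column for each player, and let $J[S]$ be its principal submatrix for a set $S$ of players. A *hierarchy* is an ordered partition $E_1,\dots,E_k$ of the players into *levels*, together with constants $c^i>0$. The rates (2.1) determine a hierarchy: group players with equal exponents, and put the smallest exponent (the most responsive players) first.

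Write $S_l=E_1\cup\dots\cup E_l$. When $J[S_{l-1}]$ is invertible, the *level matrix* $J_l$ is the Schur complement of $J[S_{l-1}]$ in $J[S_l]$, with the rows of player $i$ multiplied by $c^i$. Its eigenvalues are the roots $s$ of
$$\det(sT-J[S_l]),\qquad T^i=1/c^i\ \text{ on }E_l,\qquad T^i=0\ \text{ on }S_{l-1}, \tag{4.1}$$
where $T$ is diagonal with entry $T^i$ in each coordinate of player $i$. A level is *stable* if all these roots have negative real part, and *unstable* if one has positive real part.

**PROPOSITION 4.1.** *Let the rewards be noisy, let $f(q^*)=0$, and put $J=Df(q^*)$. Suppose that, in the hierarchy determined by (2.1), levels $1,\dots,j-1$ are stable and level $j$ is unstable. Then $\mathbb P(Q_n\to q^*)=0$.*

The responsive players fluctuate far more than those at level $j$, and this could mask the instability. We therefore compare two copies of the process that share almost all randomness outside level $j$. We use the inequality of Dubins and Savage (1965): a square-integrable martingale $\mathcal M$ starting at zero, with predictable quadratic variation $\langle\mathcal M\rangle$, satisfies
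$$\mathbb P(\mathcal M_n\ge a+b\langle\mathcal M\rangle_n\text{ for some }n)\le(1+ab)^{-1},\qquad a,b>0. \tag{4.2}$$

*Proof.* Let $\gamma_{l,n}$ be the common value of $(n+n_0)^{-\rho^i}$ on $E_l$, and put $\gamma_n=\gamma_{j,n}$ and $\mu_n=\gamma_{1,n}$. Since all exponents lie in $(1/2,1]$,
$$\mu_n^2=o(\gamma_n). \tag{4.3}$$
Merge the levels after $j$ into one block $j+1$, which may be empty. Let $D$ and $\Gamma_n$ be diagonal with entries $c^i$ and $(n+n_0)^{-\rho^i}$.

Gaussian elimination of the first $j-1$ blocks gives $DJ=LU$. Here $U$ is block upper triangular with identity diagonal blocks, and its block rows $j$ and $j+1$ are those of the identity. Also $L_{ll}=J_l$ for $l\le j$, and $L_{ll'}=0$ whenever $l<j$ and $l<l'$.

*The coupling.* Let $\mathcal N$ be the ball of radius $\varepsilon\le1$ about $q^*$. Start two copies $Q,Q'$ from the same point of $\mathcal N$ at a large time $m$. Couple their joint actions so that these differ with conditional probability $O(|Q_n-Q'_n|)$. Give the copies independent variables $\nu^i_n$ for $i\in E_j$, and identical ones for $i\notin E_j$. Let $\sigma$ be the first time either copy leaves $\mathcal N$.

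The estimates below hold for $m\le n<\sigma$, uniformly in $\varepsilon$, $m$, and the starting point. We write $\mathbb E_n$ for conditional expectation and often omit the time index. Put $e_n=U(Q_n-Q'_n)$ and $\zeta_n=\xi_n-\xi_n'$. By (2.2), $e_{n+1}=e_n+d_n+z_n$, where $z=U\Gamma D\zeta$ has conditional mean zero and the blocks of $d$ satisfy
$$d_l=\gamma_l\{(Le)_l+(O(\varepsilon)+o(1))|e|\}\quad(l\le j),\qquad d_{j+1}=o(\gamma)|e|. \tag{4.4}$$

For $i\in E_j$, the term $\nu^i\mathbb I_{\{a^i=a\}}/\beta^i(Q^i)(a)$ from the first copy is conditionally uncorrelated with the other terms of $\zeta$, and has variance at least $\operatorname{Var}\nu^i$. So the conditional covariance of $z_j$ lies between $\kappa_1\gamma^2I$ and $\kappa_2\gamma^2I$, for constants $\kappa_1,\kappa_2>0$.

Let $\bar\zeta$ consist of the coordinates of $\zeta$ outside $E_j$. It is bounded, and is $O(|e|)$ when the joint actions agree. Hence $\mathbb E_n|\bar\zeta|^2$ and $\mathbb E_n|\bar\zeta|^4$ are $O(|e|)$. Define weights $w_{l,n}=\gamma_n/\gamma_{l,n}$ for $l\le j$, and $w_{j+1,n}=1$. For $l<j$ we have $|z_l|=O(\gamma_l|\bar\zeta|+\gamma)$ and $w_l\to0$, while $|z_{j+1}|=o(\gamma)$. Thus
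$$w_l|z_l|=O(\gamma)\ \text{ for all }l,\qquad \sum_{l\ne j}w_l|z_l|^2=O(\gamma\mu|\bar\zeta|^2)+o(\gamma^2). \tag{4.5}$$

*A quadratic form.* Choose $\alpha>0$ below every positive real part of an eigenvalue of $J_j$. Then $B=J_j-\alpha I$ is hyperbolic. Let $\Pi^+\ne0$ and $\Pi^-$ be its unstable and stable spectral projections, and set
$$P^\pm=\int_0^\infty(e^{\mp tB}\Pi^\pm)^\top(e^{\mp tB}\Pi^\pm)\,dt,\qquad P_j=KP^+-P^-.$$
Take $K>0$ so large that $K\kappa_1\operatorname{tr}P^+-\kappa_2\operatorname{tr}P^-\ge2$. Then $\mathbb E_n z_j^\top P_jz_j\ge2\gamma^2$, and
$$P_jB+B^\top P_j=K\Pi^{+\top}\Pi^++\Pi^{-\top}\Pi^-$$
is positive definite.

For $l<j$, stability provides a negative definite $P_l$ with $P_lJ_l+J_l^\top P_l$ positive definite. Let $P_{j+1}$ be a negative multiple of $I$, and consider
$$F(e)=2\sum_{l\le j}e_l^\top P_l(Le)_l-2\alpha\big(e_j^\top P_je_j+e_{j+1}^\top P_{j+1}e_{j+1}\big).$$
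Multiplying $P_{j+1}$ by a large constant makes $F$ positive definite on $\{e_1=\dots=e_{j-1}=0\}$. For $l=j-1,\dots,1$ in turn, multiplying $P_l$ by a large constant makes it positive definite on $\{e_1=\dots=e_{l-1}=0\}$, since $(Le)_l=J_le_l$ there. We may therefore assume $F(e)\ge3g|e|^2$ for some $g>0$.

Put $V_n(e)=\sum_lw_{l,n}e_l^\top P_le_l$ and $Y_n=V_n(e_{n+1})$. For $l<j$ the weights decrease in $n$ and $P_l$ is negative definite. Consequently
$$V_{n+1}(e_{n+1})\ge Y_n,\qquad 2\sum_{l\le j}e_l^\top P_l(Le)_l\ge F(e)+2\alpha V_n(e).$$
For small $\varepsilon$ and large $m$, (4.4) now gives
$$V_n(e+d)\ge(1+2\alpha\gamma)V_n(e)+2g\gamma|e|^2.$$
By (4.5), the arithmetic-geometric mean inequality, and (4.3),
$$\mathbb E_nV_n(z)\ge2\gamma^2-O(\gamma\mu|e|)-o(\gamma^2)\ge\gamma^2-g\gamma|e|^2 .$$
Writing $h_n=g\gamma_n|e_n|^2+\gamma_n^2$ and adding, we obtain
$$\mathbb E_nY_n\ge(1+2\alpha\gamma_n)V_n(e_n)+h_n. \tag{4.6}$$
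Also $Y_n-V_n(e+d)=O(\gamma|e|+\gamma\mu|\bar\zeta|^2+\gamma^2)$ by (4.5). Since $\mu^2|e|\le|e|^2+\mu^4$ and $\mu^4=o(\gamma^2)$, there is a constant $C$ with
$$\operatorname{Var}_nY_n=O(\gamma^2|e|^2+\gamma^2\mu^2|e|+\gamma^4)\le C\gamma_nh_n. \tag{4.7}$$

*Escape.* Let $b_m=1$ and $b_{n+1}=b_n/(1+2\alpha\gamma_n)$, so that $b_n\to0$. Summing over $m\le p<\min(n,\sigma)$, define
$$H_n=\sum b_{p+1}h_p,\qquad \mathcal M_n=\sum b_{p+1}(\mathbb E_pY_p-Y_p).$$
By (4.7), $\langle\mathcal M\rangle_n\le C\gamma_mH_n$. On $\{\sigma=\infty\}$, (4.6) and $e_m=0$ give
$$H_n-\mathcal M_n\le b_nV_n(e_n)\to0.$$
For $m\le p<m+1/\gamma_m$ we have $\gamma_p\ge\gamma_m/2$ and $b_{p+1}\ge e^{-4\alpha}$. So on the same event $H_n\ge\kappa\gamma_m$ eventually, where $\kappa=e^{-4\alpha}/4$. For large $n$ it follows that
$$\mathcal M_n\ge\frac{\kappa\gamma_m}4+\frac{H_n}2\ge\frac{\kappa\gamma_m}4+\frac{\langle\mathcal M\rangle_n}{2C\gamma_m}.$$
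By (4.2), $\mathbb P(\sigma=\infty)\le(1+\kappa/(8C))^{-1}=:1-2p_0$. The copies have the same law, so each leaves $\mathcal N$ with probability at least $p_0>0$.

Finally, let $\Omega_k$ be the event that the original process lies in $\mathcal N$ at all times $n\ge k$. By the Markov property, its conditional probability given the history up to time $m$ is at most $1-p_0$ for all large $m$. Lévy's zero-one law gives $\mathbb P(\Omega_k)=0$ for every $k$. □

Call $J$ *unstabilizable* if every $J[S]$ is invertible and every hierarchy has an unstable level. Although the set of hierarchies is not compact, this property survives perturbation.

**LEMMA 4.2.** *The unstabilizable matrices form an open set.*

*Proof.* Suppose $J^{(p)}\to J$, where $J$ is unstabilizable and each $J^{(p)}$ has a hierarchy with no unstable level. Pass to a subsequence along which the ordered partition is fixed and all ratios of constants converge in $[0,\infty]$. Split each level into classes within which the limiting ratios are finite and positive, with larger constants first. Using the limiting ratios as constants gives a finer hierarchy. For $J$, it has an unstable level $E'$, contained in some original level $E$.

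Take the polynomial (4.1) of $J^{(p)}$ for $E$, and rescale $s$ by a positive factor so that the $T^i$ on $E'$ converge to those of the finer hierarchy. Then $T^i\to0$ on earlier classes and $T^i\to\infty$ on later classes of $E$. Divide the rows of the latter by $sT^i$. On $\operatorname{Re}s>0$ the determinant converges locally uniformly to the polynomial (4.1) of $J$ for $E'$. This polynomial is not identically zero and has a root there. By Hurwitz's theorem, $E$ is unstable for $J^{(p)}$ when $p$ is large, a contradiction. □

## 5. Networks without hubs.

We now find what a component without a hub must contain. The occurrence of configuration (c) below can also be deduced from the excluded minor theorem of Guenin and Thomas (2011); see also Kosaraju (1977). We give an elementary proof.

**LEMMA 5.1.** *A cyclic component $H$ with no hub contains one of the following.*

(a) *A player $h$ lying on all cycles of $H$, and two cycles through $h$, possibly equal, whose common players all have at least three actions.*

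(b) *Disjoint cycles $X$ and $Y$, a path from $X$ to $Y$, and a path from $Y$ to $X$. The interiors of the paths avoid $X$, $Y$, and each other.*

(c) *Disjoint paths $I_0,I_1,I_2$, possibly single nodes, and for each $i\ne j$ a path, called a link, from the last node of $I_i$ to the first node of $I_j$. The interiors of the six links avoid the $I_i$ and each other.*

*Proof.* First suppose that some $h$ lies on all cycles. Then $|A^h|\ge3$. Split $h$ into a source and a sink, and replace each other player having at least three actions by two copies. A single node separating source from sink would be a hub. By Menger's theorem there are two internally disjoint paths from source to sink. As $H-h$ is acyclic, they project to cycles, and (a) holds.

Next suppose that $H$ has two disjoint cycles. Choose such cycles $X,Y$, with a path from each to the other, so that the total length of the paths is least. The interiors then avoid $X$ and $Y$. If they shared a node $z$, we could walk from $X$ to $z$ on the first path, return to $X$ on the second, and close the walk along $X$. This walk contains a cycle through $z$ that avoids $Y$ and is joined to $Y$ by shorter paths. So the interiors are disjoint, and (b) holds.

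In the remaining case any two cycles meet, and no node lies on all of them. For a cycle $Z$, the graph $H-Z$ is acyclic. An *ear* of $Z$ is a path of positive length from $u\in Z$ to $v\in Z$ whose interior avoids $Z$; we allow $u=v$. It *skips* the nodes strictly between $u$ and $v$ along $Z$, which are all nodes but $u$ if $u=v$.

Every $z\in Z$ is skipped by some ear. Indeed, a cycle avoiding $z$ is a concatenation of ears, and these cannot all move strictly forward along the path $Z-z$. Choose $Z$ and ears $W_1,\dots,W_k$ that together skip every node of $Z$, with $k$ as small as possible. Clearly $k\ge2$.

Suppose $k=2$. The nodes of $Z$ not skipped by $W_i$ form a path $I_i$, and $I_1,I_2$ are disjoint. The two cycles $I_i\cup W_i$ meet, so the ears have common interior nodes. These occur in the same order on both, since $H-Z$ is acyclic. Let $I_0$ be the part of $W_1$ from the first common node to the last. The initial and final pieces of the two ears, and the two remaining pieces of $Z$, are the links required in (c).

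Suppose $k\ge3$. Identify $Z$ with the integers modulo $m$. Lift the ends of $W_i$ to integers $u_i<v_i\le u_i+m$, and extend by $u_{i+k}=u_i+m$ and $v_{i+k}=v_i+m$. By minimality no skipped interval contains another, so we may index the ears with both sequences strictly increasing. Then
$$u_{i+1}<v_i\le u_{i+2}. \tag{5.1}$$
The first inequality holds because $v_i$ is skipped, and the second because $W_{i+1}$ is not redundant.

The ears have disjoint interiors. Otherwise some $W_i$ and $W_j$ with $1\le j-i\le k-2$ share an interior node, giving an ear from $u_i$ to $v_j\le u_i+m$ that could replace both.

If $k\ge4$, reroute $Z$ along $W_2$. The concatenation of $W_1$, $Z[v_1,u_3]$, and $W_3$ is an ear of the new cycle, and skips all of it except $Z[v_3,u_1+m]$. By (5.1), $W_4,\dots,W_k$ remain ears and skip these nodes. This contradicts minimality.

Thus $k=3$. By (5.1) the three paths $I_i=Z[v_{i-1},u_{i+1}]$ are disjoint. A piece of $Z$ links $I_i$ to $I_{i+1}$, and $W_{i+1}$ links $I_i$ to $I_{i+2}$, which gives (c). □

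## 6. Games that defeat player-dependent rates.

We first show how to obtain a game from a weighted graph, and then choose weights for each configuration of Lemma 5.1.

### 6.1. From weighted graphs to games.

Give player $i$ a number $d^i\in\{0,1,2\}$ of coordinates, called *units*, with $d^i<|A^i|$. Let $M$ be a matrix indexed by units, whose block $M^{ij}$ vanishes unless $j\to i$ is an arc. We regard $M_{zz'}$ as the weight of an arc from unit $z'$ to unit $z$. Choose a set of *core* players meeting every cycle of players along which the blocks of $M$ are nonzero.

If $d^i=1$, let $\phi^i$ map $A^i$ onto $\{-1,1\}$. If $d^i=2$, let it map $A^i$ onto three vectors of length $\sqrt2$ at mutual angles of $120^\circ$. In both cases the uniform distribution on the range has mean zero and covariance $I$. Let $n^i(a)$ count the actions with the same image as $a$. Put $\eta^i=1$ for core players and $\eta^i=\eta>0$ for the others, and define
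$$r^i(a)=\tau\Big\{-\log n^i(a^i)+\sum_j\frac{\eta^i}{\eta^j}\,\phi^i(a^i)^\top M^{ij}\phi^j(a^j)\Big\}. \tag{6.1}$$
Players without units have $r^i=0$. This is a game on $G$.

Let $\psi^i(y)=\sum\phi\,e^{\phi\cdot y}/\sum e^{\phi\cdot y}$, with sums over the range of $\phi^i$. Thus $\psi^i(0)=0$, $D\psi^i(0)=I$, and $\psi^i=\tanh$ when $d^i=1$. The *core system* is
$$x^i=\psi^i((Mx)^i)\ \text{ for core players},\qquad x^i=(Mx)^i\ \text{ for the others}. \tag{6.2}$$

For a unit $z$ of player $i$ put $T_z=T^i$ and $t_z=1+sT_z$. Write $t_X$ for the product of the $t_z$ over the units in $X$. For a set $S$ of players, expanding the determinant over permutations gives
$$\chi_S(s):=\det\big((\operatorname{diag}(t_z)-M)[S]\big)=t_S\sum_{\mathcal Z}\prod_{Z\in\mathcal Z}\frac{-w(Z)}{t_Z}. \tag{6.3}$$
Here $\mathcal Z$ runs over families of disjoint cycles of units in $S$, including the empty family, and $w(Z)$ is the product of the weights along $Z$.

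**LEMMA 6.1.** *Suppose $\det(I-M)\ne0$ and the only solution of (6.2) is $x=0$. For small $\eta$, the game (6.1) has a unique Nash distribution, and the Jacobian $J$ of $f$ there satisfies*
$$\det(sT-J[S])=\chi_S(s)\prod_{i\in S}(1+sT^i)^{|A^i|-d^i}. \tag{6.4}$$

*Proof.* Let $x^i$ be the mean of $\phi^i/\eta^i$ under $\pi^i$. Nash distributions correspond one to one with solutions of $x^i=\psi^i(\eta^i(Mx)^i)/\eta^i$. The equations outside the core can be solved in topological order. This leaves a fixed point equation for the core variables, which lie in a compact set not depending on $\eta$.

As $\eta\to0$, the map in this equation converges in $C^1$ on compact sets to the corresponding map for (6.2). That map has the single fixed point $0$, which is nondegenerate because $\det(I-M)\neq0$. Since $0$ is a fixed point for every $\eta$, it is the only one for small $\eta$.

At this point $J=-I+\Phi M\Psi$, with $\Phi,\Psi$ block diagonal. The block $\Phi^i$ has rows $\tau\eta^i\phi^i(a)^\top$, and $\Psi^i$ has columns $\pi^i(a)\phi^i(a)/(\tau\eta^i)$. Since $\Psi^i\Phi^i=I$, the identity $\det(I-AB)=\det(I-BA)$ gives (6.4). □

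We will use the following condition:

$(*)$ *$\det(I-M)>0$, and deleting the row and column of any one unit from $I-M$ leaves a negative determinant.*

Under $(*)$, in every hierarchy the last level containing a unit is unstable. Indeed, for that level $\chi(0)>0$, while $\chi'(0)$ is the sum of the negative determinants weighted by the $T_z$, which are nonnegative and not all zero. The reciprocals of the roots of $\chi$ therefore have positive sum $-\chi'(0)/\chi(0)$, and so some root has positive real part.

### 6.2. The three configurations.

The core systems in cases (b) and (c) below resemble the two-neuron oscillator (see Beer (1995)) and the cyclic competition model of May and Leonard (1975). Here the weights must also withstand arbitrarily slow players on the connecting paths.

**PROPOSITION 6.2.** *If some cyclic component has no hub, there is a game of the form (6.1) on $G$ with a unique Nash distribution, at which $J$ is unstabilizable.*

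*Proof.* We treat the cases of Lemma 5.1 in turn. Players outside the configuration have no units. By Lemma 6.1, we must check that (6.2) has only the zero solution, that every $\chi_S(0)$ is nonzero, and that every hierarchy has an unstable level.

*Case* (a). Give each player one unit for each of the two cycles on which she lies, and let $h$ be the only core player. For $k=1,2$, join the units of the $k$th cycle into a chain with weights $1$, starting from the $k$th unit of $h$. Join the last unit of this chain to both units of $h$, with weights given by column $k$ of
$$W=\begin{pmatrix}2&-2\sqrt3\\2\sqrt3&2\end{pmatrix}.$$
There are two disjoint cycles of weight $2$, which together contain all units, and one cycle of weight $-12$ through all units. Hence $\chi_S(0)\in\{1,-1,13\}$, and $(*)$ holds.

The core system is $x=\psi^h(Wx)$. The ordering of the three numbers $\phi\cdot y$ divides the punctured plane into six open sectors of angle $60^\circ$ and six rays. If $p_\phi$ is the probability of $\phi$ in the definition of $\psi^h(y)$, then $\phi\cdot\psi^h(y)=3p_\phi-1$. So for $y\ne0$, the vectors $y$ and $\psi^h(y)$ lie in the same sector or ray, and the angle between them is less than $60^\circ$. But $W$ is a multiple of the rotation through $60^\circ$. Thus $x=0$.

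*Case* (b). Give each player of the configuration one unit. The core consists of the nodes $u\in X$ and $v\in Y$ at which the connecting paths end. Choose $\delta\in(0,1)$ with
$$(1+\delta)\cos(\pi/(2N))<1-\delta. \tag{6.5}$$
Give weight $1+\delta$ to the arc of $X$ entering $u$ and to the arc of $Y$ entering $v$. Give weight $\delta$ to the last arc of the path ending at $u$, and $-\delta$ to the last arc of the path ending at $v$. The other arcs of the configuration have weight $1$. The cycles are $X$ and $Y$, each of weight $1+\delta$, and a cycle $Z$ of weight $-\delta^2$ that meets both.

With the odd increasing function $g(x)=(\operatorname{artanh}x-x)/\delta$, the core system reads
$$g(x_u)=x_u+x_v,\qquad g(x_v)=x_v-x_u .$$
It is invariant under $(x_u,x_v)\mapsto(x_v,-x_u)$, so a nonzero solution may be taken with $x_u>0$ and $x_v\ge0$. The second equation gives $x_v\ge x_u$. Then $g(x_v)\ge g(x_u)$, which forces $x_u\le0$, a contradiction.

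By (6.3), the values of $\chi_S(0)$ are as follows.

| $S$ contains | $\chi_S(0)$ |
|---|---|
| neither of $X,Y$ | $1$ or $1+\delta^2$ |
| exactly one | $-\delta$ or $-\delta+\delta^2$ |
| both | $\delta^2$ or $2\delta^2$ |

Given a hierarchy, take the first $l$ such that $S=S_l$ contains $X$ or $Y$. The polynomial $\chi_S$ is nonconstant, and its leading coefficient is a positive multiple of $\chi_{S_{l-1}}(0)>0$. If $S$ contains only one of the two cycles, then $\chi_S(0)<0$ and there is a positive root. If it contains both, then $t_X$ and $t_Y$ are nonconstant, and
$$\frac{\chi_S}{t_S}=\Big(1-\frac{1+\delta}{t_X}\Big)\Big(1-\frac{1+\delta}{t_Y}\Big)+\frac{\theta\delta^2}{t_Z}, \tag{6.6}$$
where $\theta=1$ if $S$ contains $Z$, and the last term is absent otherwise. Without that term there is a positive root. As $\theta$ runs from $0$ to $1$ the leading coefficient stays positive, so it suffices to exclude roots on the imaginary axis for $\theta\in[0,1]$.

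There is no root at $s=0$. For imaginary $s\ne0$, put
$$\alpha_z=\arctan(|s|T_z),\qquad \alpha=\sum_{z\in X}\alpha_z,\qquad p=|t_X|^{-1}=\prod_{z\in X}\cos\alpha_z<1.$$
If $\alpha<\pi/2$, then $p\ge\cos\alpha$, and
$$\Big|1-\frac{1+\delta}{t_X}\Big|^2=1-2(1+\delta)p\cos\alpha+(1+\delta)^2p^2\ge1-(1-\delta^2)p^2>\delta^2 .$$
If $\alpha\ge\pi/2$, then $p\le\cos(\pi/(2N))$, and the same strict bound follows from (6.5). This applies equally to $Y$. Since $|t_Z|\ge1$, the expression (6.6) does not vanish.

*Case* (c). Give each player of the configuration one unit, and let the core consist of the first nodes of the $I_i$. Indices are taken modulo $3$. For small $\delta>0$ put $a=1+5\delta$ and $b=1+3\delta$. Give weight $-a$ to the last arc of the link from $I_{i+1}$ to $I_i$, and $-b$ to the last arc of the link from $I_{i-1}$ to $I_i$. The other arcs of the configuration have weight $1$.

There are three cycles of weight $ab$ and one each of weights $-a^3$ and $-b^3$. Any two of them meet. Therefore
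$$\det(I-M)=1-3ab+a^3+b^3=\tfrac12(1+a+b)\{(a-1)^2+(b-1)^2+(a-b)^2\}>0. \tag{6.7}$$
Deleting a node of some $I_i$ leaves determinant $1-ab<0$. Deleting an interior node of a link leaves at most $1-2ab+a^3=-\delta+O(\delta^2)<0$. So $(*)$ holds. Every proper principal minor has the form $1-kab+e$, with $k\in\{0,1,2\}$ and $e\in\{0,a^3,b^3\}$, and is nonzero for small $\delta$.

It remains to solve the core system. Put $g(x)=\operatorname{artanh}x-x$, $\Sigma=x_0+x_1+x_2$, and $u_i=x_{i+1}-x_{i-1}$. The system is
$$g(x_i)-4\delta x_i+(1+4\delta)\Sigma+\delta u_i=0. \tag{6.8}$$
Note that $\sum u_i=\sum x_iu_i=0$. Multiply (6.8) by $x_i$ and sum. Since $\sum x_ig(x_i)\ge\frac13\sum x_i^4\ge|x|^4/9$, we obtain $|x|^2\le36\delta$. Summing (6.8) itself gives $\Sigma=O(|x|^3)$. Finally, multiplying by $u_i$ and summing gives
$$\delta|u|^2=-\tfrac13\sum x_i^3u_i+O(|x|^6)=\tfrac13\,\Sigma\prod_i(x_i-x_{i+1})+O(|x|^6)=O(|x|^6).$$
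For small $\delta$ we have $|u|^2=3|x|^2-\Sigma^2\ge2|x|^2$. Hence $2\delta|x|^2=O(\delta^2|x|^2)$, with an absolute implied constant, and $x=0$ once $\delta$ is small enough. □

### 6.3. The classification.

**THEOREM 6.3.** *Fix a network $G$ and a temperature $\tau>0$, and let the players use the algorithm of Table 1.*

(i) *If every cyclic component has a hub, there are rates, depending only on $G$ and using at most two exponents, for which the strategies converge almost surely to a Nash distribution in every game on $G$.*

(ii) *If some cyclic component has no hub, there is a nonempty open set of games on $G$, each with a unique Nash distribution, in which with noisy rewards the strategies almost surely fail to converge. For each such game this holds for all exponents $\rho\in(1/2,1]^N$, both when the constants $c^i$ are equal and for Lebesgue-almost every $c\in(0,\infty)^N$.*

(iii) *If every cyclic component is a star with a two-action center, equal rates give almost sure convergence to a Nash distribution in every game on $G$. Otherwise there is a nonempty open set of games on $G$ in which, with noisy rewards and equal rates, the strategies almost surely fail to converge.*

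*Proof.* Part (i) follows from Proposition 3.1, and the first half of (iii) is Proposition 3.2.

For (ii), take the game of Proposition 6.2. By compactness and the implicit function theorem, all nearby games have a unique Nash distribution, which varies continuously. By Lemma 4.2 their Jacobians are unstabilizable. We must still exclude eigenvalues on the imaginary axis at the levels preceding an unstable one.

For a real matrix with eigenvalues $s_p$, let $\Delta=\prod_{p\le q}(s_p+s_q)$. This is a polynomial in the entries, and it vanishes if there is an eigenvalue on the imaginary axis. Replace $M$ by $\theta M$ in (6.1), so that the Jacobian at $x=0$ becomes $-I+\theta\Phi M\Psi$. With all $c^i=1$ there are finitely many level matrices. For each, $\Delta$ is a rational function of $\theta$ that is nonzero at $\theta=0$. We may therefore choose $\theta$ arbitrarily near $1$ at which none of them vanishes, and this persists on an open set of games.

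For a game in this set, each $\Delta$ is a homogeneous polynomial in $c$ that is nonzero at $(1,\dots,1)$. So none vanishes when the constants are equal, or when $c$ lies outside a null set. For such $c$ and any exponents, some level is unstable, and every level before the first unstable one is stable. By Proposition 4.1 the values almost surely do not converge to the unique zero of $f$. By Lemma 2.1 the strategies almost surely do not converge.

For the rest of (iii), observe that a component with a hub and with all cycles of length two is a star centered at that hub. By (ii), it remains to treat a network having a cycle of length $\ell\ge3$. We use a game of Jordan's type. Give each player on this cycle one unit, put them all in the core, and use weights $3,\dots,3,-3$. Composing the equations (6.2) around the cycle gives a decreasing map, so the solution is unique. The polynomial $(1+s)^\ell+3^\ell$ has a root with real part $3\cos(\pi/\ell)-1>0$. Uniqueness and instability persist in nearby games, and we apply Proposition 4.1 with $j=1$, followed by Lemma 2.1. □

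Both conditions on $G$ can be checked in polynomial time. They coincide when all arcs come in opposite pairs, since a hub must then meet every arc of its component. Thus PDLR enlarge the class of networks with guaranteed convergence only where some influence is one-way.

The games above depend on $\tau$. For three mutually interacting players, a single game works at all low temperatures and with no exceptional constants.

**COROLLARY 6.4.** *Let three players choose $a^i\in\{-1,1\}$, with noisy rewards of mean*
$$r^i(a)=-a^i\,(2a^{i+1}+a^{i-1})\qquad(\text{indices modulo }3).$$
*For every $\tau<\sqrt2$ and all rates (2.1), the strategies almost surely fail to converge.*

*Proof.* This is (6.1) with weights $-2/\tau$ and $-1/\tau$, and with all players in the core. Put $g=\tau\operatorname{artanh}$. By a change of sign and a cyclic relabeling, a nonzero solution of (6.2) may be taken with $x_1,x_2\ge0$. Writing $w=-x_3$, we have
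$$g(x_1)=w-2x_2,\qquad g(x_2)=2w-x_1,\qquad g(w)=2x_1+x_2 .$$
So $w>0$ and $w\ge2x_2$. If $x_1\ge w$, then $w\ge g(x_1)\ge g(w)\ge2w$, which is impossible. Hence $g(x_2)>w\ge g(x_1)$, and $x_2>x_1$. But $g(w)\ge g(x_2)$ gives $2x_1+x_2\ge4x_2-x_1$, or $x_1\ge x_2$. Thus the Nash distribution is unique.

Consider the first level $l$ with $|S_l|\ge2$. Any earlier level is a single player and is stable. If $|S_l|=2$, then $\chi_{S_l}=t_{S_l}-2/\tau^2$ has a positive root. If $|S_l|=3$, then $(*)$ holds, by $1-2/\tau^2<0$ and the identity (6.7). Proposition 4.1 and Lemma 2.1 give the result. □

## 7. Uncoupled dynamics.

For two-action games, the obstruction is not peculiar to Q-learning. Let $x^i$ now be the probability of player $i$'s first action, and let $b^i(x)$ be her Boltzmann response to $x^{-i}$. A Nash distribution is *nondegenerate* if $I-Db$ is invertible there.

Following Hart and Mas-Colell (2003), an *uncoupled dynamic* has the form $\dot x^i=F^i(x;r^i)$, with $F^i$ continuously differentiable in $x$. It may depend on $G$ and $\tau$, and no regularity in $r^i$ is required. Call it *$B$-successful* if the following holds for every game on $G$ with rewards bounded by $B$ and with a unique, nondegenerate Nash distribution: that distribution is a rest point at which all eigenvalues of the Jacobian have negative real part.

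**PROPOSITION 7.1.** *Let every player have two actions. There is a $B$-successful uncoupled dynamic for every $B$ if and only if every cyclic component has a hub.*

*Proof.* Suppose some cyclic component has no hub. Take the game of Proposition 6.2, whose Nash distribution is $x^*=(1/2,\dots,1/2)$. Let $B$ exceed the absolute values of its rewards, and suppose $F$ is $B$-successful.

Fix $i$, and let $x$ be near $x^*$ with $x^i=b^i(x)$. Keep $r^i$, and give each $j\ne i$ small rewards that depend only on her own action and make her response $x^j$. The new game has the unique, nondegenerate Nash distribution $x$, so $F^i(x;r^i)=0$. Thus $F^i(\cdot;r^i)$ vanishes locally on the hypersurface $x^i=b^i(x)$, and
$$\nabla F^i(x^*;r^i)=c^i\,\nabla(b^i-x^i)(x^*)$$
for some real $c^i$.

Now take the auxiliary game for $x=x^*$. The same argument shows that row $j\neq i$ of its Jacobian vanishes off the diagonal. So $-c^i$ is an eigenvalue, and $c^i>0$.

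In the original game the Jacobian is therefore $\operatorname{diag}(c)(Db-I)$, which is similar to $\operatorname{diag}(c)(M-I)$. Applying Proposition 6.2 and (6.4) to the hierarchy with one level gives an eigenvalue with positive real part, a contradiction.

Conversely, choose a hub in each cyclic component. Use $\dot x^i=c^i(b^i(x)-x^i)$, with $c^i=1/T$ for the chosen hubs and $c^i=1$ otherwise. The Jacobian is block triangular along the components, and a single-player component contributes the eigenvalue $-1$. By the cycle expansion (6.3), an eigenvalue $s$ of a cyclic component with $\operatorname{Re}s\ge0$ must solve
$$1+Ts=\Lambda(s):=\sum_Zw(Z)(1+s)^{1-|Z|}, \tag{7.1}$$
where $Z$ runs over the cycles of the component and the weights are the entries of $Db$.

Fix the earlier components at the Nash distribution. The equilibria of this component then correspond to the fixed points of a map $[0,1]\to(0,1)$ of the hub's probability, whose derivative at the given equilibrium is $\Lambda(0)$. Each fixed point extends to a Nash distribution of the whole game, so there is only one. Hence $\Lambda(0)\le1$, and nondegeneracy gives $\Lambda(0)<1$.

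There is a constant $C$, depending only on $B$, $\tau$, and $G$, with $|\Lambda(s)-\Lambda(0)|\le C|s|$ on $\operatorname{Re}s\ge0$. On this half-plane $|1-\Lambda(0)+Ts|>T|s|$. So (7.1) has no solution there when $T\ge C$. □

## 8. Conclusion.

For Boltzmann learners with power-law rates, networks fall into three classes. If the cyclic components are stars with two-action centers, equal rates always give convergence. If they all have hubs but are not all such stars, player-dependent rates are needed, and two timescales suffice. On every other network there is an open set of games in which, with noisy rewards, no arrangement of timescales gives convergence, apart possibly from a null set of multiplicative constants.

For two-action games with bounded rewards, the last boundary is also the limit of what any smooth uncoupled dynamic can linearly stabilize. Nash distributions are therefore more attainable than Nash equilibria on Jordan's network, but the impossibility returns as soon as three players can all affect one another.

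The almost sure nonconvergence results use independent reward noise and rates of the form (2.1). We have not treated rates that adapt to play, or general uncoupled dynamics for players with more than two actions.
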